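# On the Memory Needed for Enumerating Short Projected Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model enumerator that blocks each of its partial models stores one clause per output. We ask how many of these clauses can be deleted or merged without lengthening the output. We consider enumerators that record their progress in clauses over the variables of the input formula and update them by logical consequence. Inference is free, and repetitions are allowed. We show that there are 6-CNF formulae with $n$ relevant variables and size $O(n^3)$ on which blocking yields $K=n^{O(1)}$ disjoint projected cubes, while keeping at most $0.99K$ clauses forces $2^{n^{1/2-o(1)}}$ outputs. More generally, with $\mu$ clauses the worst case for $K$ disjoint cubes behaves like $(K/\mu)^{\sqrt n}$, up to polynomial factors, $n$ extra clauses, and powers of $\log K$ in the exponent. If the cubes may overlap, any fixed polynomial memory bound can raise the output from polynomial to $2^{(1-\delta)n}$, for any $\delta>0$.

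## 1 Introduction

In *projected model enumeration* we are given a formula $F(X,Y)$ and have to list cubes over the *relevant* variables $X$ whose disjunction is equivalent to $\exists Y\,F$. The task arises in model checking, predicate abstraction, and probabilistic inference. Each cube is processed further, so the list should be short, and enumerators shrink the total models they find to partial ones.

An enumerator also has to remember what it has covered. The usual device is a *blocking clause*, the negation of an emitted cube [14]. Möhle, Sebastiani, and Biere [15] present two algorithms that differ in this respect. Both shrink models by dual reasoning, that is, by provoking a conflict in an encoding of $\neg F$. EnumerateIrredundant keeps all blocking clauses and returns pairwise contradicting cubes. Since these clauses can swamp the formula, EnumerateRedundant accepts repetitions and keeps blocking clauses only as reasons on the trail, from where they may enter learned clauses. Other solvers avoid blocking clauses by restricting backtracking [9, 10, 20, 21].

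One would like to combine the short output of the first algorithm with the small memory of the second. Sometimes this is possible.

**Example 1 (Merging blocking clauses).** For cubes $c_1,\dots,c_K$ over $X$, let
$$F=(y_1\vee\dots\vee y_K)\wedge\bigwedge_{j}\bigwedge_{\ell\in c_j}(\neg y_j\vee \ell).$$
The blocking clause $\neg c_j$ implies $\neg y_j$. After emitting $c_1,\dots,c_t$, it therefore suffices to keep the single clause $(y_{t+1}\vee\dots\vee y_K)$.

We show that in general not even one percent of the clauses can be saved.

Several earlier results are related. Decision trees can be superpolynomially larger than both the CNF and the DNF of a function [13], and decision-based compilation can be exponentially less succinct than d-DNNF [3]. These bounds restrict the shape of the search and do not address an arbitrary clause store. Resolution has superpolynomial time-space trade-offs for superlinear space [2, 4]; see [7] for more recent trade-offs of this kind. They count inference steps, which are free in our setting.

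Technically closest is the work of Santhanam and Srinivasan [18]. For every $a$ they give an $a'$ and CNFs of size $n^{a'}$ that are not subexponential disjunctions of CNFs of size $n^a$. A statement of this kind limits enumerators whose clauses mention only relevant variables (see Section 7). It leaves a polynomial gap in the number of clauses, and it does not exclude the shortcut of Example 1.

**Our contributions.** Let $n=|X|$. All bounds refer to the *runs* defined in Section 2.2, in which stored clauses range over $X\cup Y$ and are updated by logical consequence.

- There are 6-CNFs of size $O(n^3)$ whose projection consists of $K$ disjoint cubes and on which every run with memory $\mu<K$ emits at least
$$\frac1K\exp\Bigl(\Bigl(1-\frac{\mu}{K}\Bigr)\frac{\sqrt n}{64\log^{3/2}K}\Bigr)$$
cubes (Theorem 2). With a suitable decision order and exhaustive shrinking, the dual blocking scheme of [15] emits exactly $K$. The gap is $2^{n^{1/2-o(1)}}$ for polynomial $K$ and $\mu\le0.99K$. It is still superpolynomial for $K=2^{n^{1/7}}$, far above the formula size.
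- For every projection with $K$ disjoint cubes, memory $\mu+n$ allows $(n+1)\mu(K/\mu)^{2\sqrt n}$ outputs (Theorem 1). The lower bound matches this exponent up to a factor $O(\log^{5/2}K)$.
- Without disjointness there is no such upper bound. For all $a$ and $\delta>0$, some polynomial-size 6-CNFs have a polynomial-size projected DNF but need $2^{(1-\delta)n}$ outputs with memory $n^a$ (Theorem 3).

The formulae are obtained by the probabilistic method. The bounds concern output length, not running time.

**Structure of the paper.** Section 2 fixes the model, and Section 3 proves the upper bound. Section 4 gives a lower bound for clauses over $X$, and Section 5 an encoding that makes clauses over $Y$ useless. We combine the two in Section 6 and treat overlapping cubes in Section 7. Sections 8 and 9 discuss the scope of the results and conclude.

## 2 Preliminaries

### 2.1 Formulae and Projection

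Cubes and clauses are sets of literals without complementary pairs. Two cubes *clash* in a variable if they contain it with opposite signs. A *disjoint sum of products* (DSOP) is a DNF whose cubes clash pairwise. The *projection* of $F(X,Y)$ is $\exists Y\,F$, and we assume it to be satisfiable. Tseitin variables, if present, are counted in $Y$.

To *overwrite* an assignment by a cube means to make the literals of the cube true and to leave the other variables unchanged. We write $\log$ for the binary logarithm.

### 2.2 Runs and Memory

A *run* for $F(X,Y)$ is a sequence $Q_0,m_1,Q_1,\dots,m_L,Q_L$. The *outputs* $m_t$ are cubes over $X$, the *stores* $Q_t$ are sets of clauses over $X\cup Y$, and the following hold:

- **(R1)** $m_t\models\exists Y\,F$.
- **(R2)** $F\wedge Q_{t-1}\wedge\neg m_t\models Q_t$.
- **(R3)** $Q_0$ is empty, and $Q_L$ consists of the empty clause.

These conditions imply $m_1\vee\dots\vee m_L\equiv\exists Y\,F$. The *length* of the run is $L$. Its *memory* is $\mu=1+\max_{t<L}|Q_t|$, where the additional clause is the newest blocking clause. All stores together contain at most $L\mu$ clauses. The definition follows semantic clause space [1], except that $F$ is available free of charge.

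Let $D_t$ be the set of cubes obtained by negating the clauses in $Q_t$. Then (R2) reads:
$$\text{every model of }F\text{ satisfying a cube in }D_t\text{ satisfies }m_t\text{ or a cube in }D_{t-1}.\tag{1}$$

An execution of a clause-learning enumerator yields a run. Take for $Q_t$ the blocking clauses, learned clauses, and trail reasons present just before output $t+1$, omitting those implied by $F$. This covers both algorithms of [15], provided the clause used after an output $m$ is $\neg m$, as in their Sections 4 and 7, or follows from $\neg m$ and the clauses present.

Chronological backtracking is covered as well, at the cost of one implicit reason per flipped literal. Restarts, clause deletion, and the decision and shrinking heuristics are unrestricted.

## 3 Enumeration with Few Blocking Clauses

We branch until few cubes remain and block only those. The branching variable is found by a standard averaging argument.

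**Theorem 1 (Upper bound).** *Let $\exists Y\,F$ have a DSOP with $K$ cubes, and let $1\le\mu\le K$. Then $F$ has a run with pairwise clashing outputs, memory at most $\mu+n$, and length at most $(n+1)\mu(K/\mu)^{2\sqrt n}$.*

*Proof.* We build a decision tree over $X$ and identify each node with the cube $\pi$ of decisions leading to it. Let $h(\pi)$ be the number of DSOP cubes not clashing with $\pi$. The node is a leaf if $h(\pi)\le\mu$.

Otherwise $h=h(\pi)\ge2$, and any two of these cubes clash in a variable outside $\pi$. Hence some such variable occurs positively in $a$ of them and negatively in $b$ of them, where $ab\ge\binom h2/n\ge h^2/(4n)$. We branch on it. For $\lambda=2\sqrt n$ we have $(\lambda a/h)(\lambda b/h)\ge1$, and therefore
$$\Bigl(1-\frac ah\Bigr)^\lambda+\Bigl(1-\frac bh\Bigr)^\lambda\le\frac1{1+\lambda a/h}+\frac1{1+\lambda b/h}\le1 .$$
Thus $h(\pi)^\lambda$ sums to at most $K^\lambda$ over any set of pairwise incomparable nodes. In particular, at most $(K/\mu)^\lambda$ inner nodes have two leaves as children. Every inner node lies on the path to one of them, so there are at most $(n+1)(K/\mu)^\lambda$ leaves.

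We visit the leaves from left to right. At a leaf $\pi$ we emit and block $\pi\wedge c$ for each of the at most $\mu$ remaining cubes $c$. Together with $F$, these blocking clauses imply $\neg\pi$, which replaces them. The clauses of two finished siblings are replaced by their resolvent. Besides the blocking clauses of the current leaf, the store then holds at most one clause per level. ∎

## 4 Blocking Clauses That Cannot Be Merged

In this section the formula is a DNF $G$ over $X$ and $Y=\emptyset$. All stored clauses therefore range over $X$.

### 4.1 Designs

Let $q,s\ge1$. We call $G=c_1\vee\dots\vee c_K$ a *$(q,s)$-design* if

- **(D1)** every cube has at least $q$ literals,
- **(D2)** every literal occurs in at most $K/q$ cubes,
- **(D3)** any two cubes share at most $s$ literals, and
- **(D4)** any two cubes clash in at least two variables.

This is a signed variant of the designs of Nisan and Wigderson [16]. The models of a cube are connected under single bit flips, and by (D4) no flip leads from one $c_j$ to another. Hence *every cube entailing $G$ contains some $c_j$*.

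**Example 2 (Sinks).** Let one variable orient each edge of the complete graph on $K\ge2$ vertices, and let $c_j$ state that vertex $j$ is a sink. This is the sink function studied in [6]. Doubling every edge gives a $(K,1)$-design with $K\approx\sqrt n$.

We need designs with many more cubes than variables.

**Proposition 1.** *Let $q=2^b\ge4$ and $k\ge b$. There is a $(q,8k)$-design with $K=2^k$ cubes over $n=q^2k$ variables.*

*Proof.* For each $a\in\{1,\dots,qk\}$ and $i\in\{1,2\}$ take $q/2$ variables. Name their literals $\ell(a,i,v)$ with $v\in\mathbb F_2^b$, so that flipping the last bit of $v$ complements the literal. Given surjective linear maps $h_a\colon\mathbb F_2^k\to\mathbb F_2^b$, define
$$c_j=\{\ell(a,i,h_a(j)) : 1\le a\le qk,\ i\in\{1,2\}\}\qquad(j\in\mathbb F_2^k).\tag{2}$$
Conditions (D1) and (D2) hold.

Choose the maps independently and uniformly among the surjective ones, and fix $d\ne0$. Then $h_a(d)=0$ with probability $(K/q-1)/(K-1)\le1/q$. Also, $h_a(d)=(0,\dots,0,1)$ with probability $(K/q)/(K-1)\ge1/q$. For $j+j'=d$, the first event makes $c_j$ and $c_{j'}$ share two literals, and the second makes them clash twice.

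The second event occurs for no $a$ with probability at most $e^{-k}$. The first occurs at least $4k$ times with probability at most $\binom{qk}{4k}q^{-4k}\le(e/4)^{4k}$. Since $2^k\bigl(e^{-k}+(e/4)^{4k}\bigr)<1$ for $k\ge2$, some choice satisfies (D3) and (D4). ∎

### 4.2 Proof of the Lower Bound

Fix a $(q,s)$-design $G$ and an integer $1\le\mu<K$. Put
$$\varepsilon=1-\mu/K,\qquad p=\exp\bigl(-\varepsilon q/(8s)\bigr).$$

Draw a uniform assignment $\alpha$ to $X$ and a set $R\subseteq X$ containing each variable independently with probability $1/(2s)$. A cube *survives* if none of its literals on $R$ is false under $\alpha$. Each literal is falsified in this way independently with probability $1/(4s)$. So a cube with at least $\varepsilon q/2$ literals survives with probability at most $p$.

We bound the probability that one step creates a first survivor, in the manner of Razborov's approximation method [17]. The key observation is that a store with few clauses must use some of them for two design cubes at once.

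**Proposition 2.** *Let $\theta$ be a cube and $E$ a set of at most $\mu$ cubes with $G\wedge\theta\models\bigvee E$. The probability that $\theta$ survives while no cube in $E$ survives is at most $p$.*

*Proof.* We may assume $|\theta|<\varepsilon q/2$. Fix $\alpha$, and let $\beta$ be $\alpha$ overwritten by $\theta$. We bound the probability over $R$.

By (D2), at least $(1-\varepsilon/2)K$ cubes $c_j$ do not clash with $\theta$. For each of them, let $\beta_j$ be $\beta$ overwritten by $c_j$. It satisfies $G\wedge\theta$, so we can choose a cube $\gamma_j\in E$ that it satisfies. Call $j$ *shared* if $\gamma_j=\gamma_{j'}$ for some $j'\ne j$. At most $\mu=(1-\varepsilon)K$ of these indices are not shared, so at least $\varepsilon K/2$ are shared.

For shared $j$, let $B_j$ be the set of literals of $\gamma_j$ that are false under $\beta$. They are true under both $\beta_j$ and $\beta_{j'}$. Hence $B_j\subseteq c_j\cap c_{j'}$, and $|B_j|\le s$ by (D3).

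If $\theta$ survives, then $\alpha$ and $\beta$ agree on $R$. In that case $\gamma_j$ survives unless $R$ contains a variable of $B_j$. The event in question thus requires $R$ to contain a variable of every $B_j$. If some $B_j$ is empty, this is impossible.

Otherwise, take a maximal family of pairwise disjoint sets $B_j$, say $r$ of them. Their union has at most $rs$ literals and meets $c_j$ for every shared $j$. By (D2) we get $rsK/q\ge\varepsilon K/2$, that is, $r\ge\varepsilon q/(2s)$.

All literals in these $r$ sets are false under $\beta$, so the sets have disjoint variables. They are therefore hit by $R$ independently, each with probability at most $1/2$. All are hit with probability at most $2^{-r}\le p$. ∎

**Proposition 3.** *Every run for $G$ with memory at most $\mu$ has length $L\ge\frac1K\exp\bigl(\varepsilon q/(8s)\bigr)$.*

*Proof.* The empty cube in $D_L$ always survives, and $D_0$ is empty. So there is a first $t\ge1$ for which some $\theta\in D_t$ survives. Either $m_t$ survives, or no cube in $D_{t-1}\cup\{m_t\}$ does.

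Each output contains some $c_j$, so by (D1) it survives with probability at most $p$. For fixed $t$ and $\theta$, the second case has probability at most $p$ by (1) and Proposition 2. The union bound gives $1\le(L+L\mu)p\le LKp$. ∎

## 5 Hiding the Irrelevant Variables

By Example 1, Proposition 3 does not carry over to every CNF encoding of $G$. We now construct an encoding to which it does.

We split wires into additive shares and multiply shares pairwise, as in the private circuits of Ishai, Sahai, and Wagner [11]. Such circuits have been used before to hide witnesses from local inspection [12]. We need one further property: whatever a short cube says about the inputs must again be a single cube. This is what preserves the number of clauses exactly.

### 5.1 Encoding

Let $G$ be any satisfiable DNF over $X$. Introduce a *selector* $u_\ell$ for every literal $\ell$ over $X$, and let $U$ be the set of selectors. Replacing each $\ell$ in $G$ by $u_\ell$ gives a monotone DNF $G^+(U)$. Suppose $G^+$ is computed by a nondeterministic circuit with at most $g$ gates of fan-in two, where $g\ge n$. Fix an integer $w\ge1$.

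*Wires.* For each $u\in U$ introduce copies $u^1,\dots,u^{w+1}$ and the $w+1$ *links*
$$u=u^1,\quad u^1=u^2,\quad\dots,\quad u^w=u^{w+1}.$$
The circuit reads $u^{w+1}$. Copies, guessed bits, and gates are called *wires*. The links, the gate definitions, and the requirement that the output be 1 are equations of degree at most two over $\mathbb F_2$.

*Shares.* Replace each wire by the sum of $2w+1$ new variables, its *shares*. After expansion, every equation has the form $p_1+\dots+p_M=\kappa$, where $\kappa$ is a constant and the $p_a$ are $O(w^2)$ monomials of degree at most two.

*Gadgets.* We encode each equation by a Tseitin parity formula [22] on a complete graph. Take new variables $f_{ab}=f_{ba}$ for $a\ne b$ and impose the *rows*
$$p_a+\sum_{b\ne a}f_{ab}=\kappa_a,\qquad\kappa_1=\kappa,\quad\kappa_2=\dots=\kappa_M=0.$$
Each row is written in 3-CNF with new variables for its partial sums, the first of which equals $p_a$. The $f_{ab}$ and the partial sums are the *local* variables of the gadget. The monomial $p_a$ *owns* the partial sums of row $a$ and the variables $f_{ab}$ with $b>a$.

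Gadgets have two properties.

- **(G1)** The local variables can be set to satisfy the gadget if and only if the equation holds. For necessity, add the rows. For sufficiency, put $f_{1a}=p_a$ for $a>1$ and set the other $f_{ab}$ to 0.
- **(G2)** Suppose the gadget is satisfied, and the shares are changed so that the equation still holds. Then the gadget can be repaired by changing only local variables whose owner changed its value. Indeed, an even number of monomials changed. Pair them up, flip $f_{ab}$ for each pair, and recompute the partial sums in these rows.

Let $H(U,Z)$ be the conjunction of all gadgets, where $Z$ consists of the shares and local variables. It has $O(gw^4)$ clauses, as a link needs only $O(w^2)$. By (G1), $\exists Z\,H\equiv G^+$.

Finally, replace every $z\in Z$ by $z'\oplus z''$ and expand the result into a 6-CNF $H^\oplus$. Our encoding is
$$F_{G,w}=H^\oplus\wedge\bigwedge_\ell(\neg u_\ell\vee\ell).\tag{3}$$
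All variables outside $X$ are irrelevant. The formula has $O(gw^4)$ clauses. Since $G^+$ is monotone, its projection is $G$.

### 5.2 Proofs

**Proposition 4.** *Let $\theta$ be a cube over $Z$ with at most $w$ literals such that $H\wedge\theta$ is satisfiable. There is a cube $\theta^*$ over $U$ with*
$$\exists Z\,(H\wedge\theta)\equiv\theta^*\wedge G^+ .$$

*Proof.* For each $u\in U$, choose one of its $w+1$ links that has no local variable in $\theta$. Remove the gadgets of the chosen links. What remains splits into parts with disjoint variables. The *outer part* of $u$ consists of $u$ and the copies and links before the removed one. The *inner part* consists of everything else. Each literal of $\theta$ belongs to one part.

Let $A_u$ be the set of values of $u$ for which its outer part is satisfiable together with its literals from $\theta$. This set is nonempty. Let $\theta^*$ be the cube stating that $u\in A_u$ for all $u$. Every model of $H\wedge\theta$ satisfies $\theta^*\wedge G^+$.

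Conversely, fix an assignment to $U$ satisfying $\theta^*\wedge G^+$. The outer parts can be satisfied in agreement with $\theta$ by the definition of $A_u$. An accepting computation provides *target values* for all wires, and these satisfy all equations.

For the inner part, start from an arbitrary model of $H\wedge\theta$. Call a share *pinned* if it occurs in $\theta$ or in the owner of a local variable occurring in $\theta$. At most $2w$ shares are pinned, so every wire has an unpinned share. Flip one unpinned share of each inner wire that differs from its target value.

The inner equations hold before and after this change, and we repair their gadgets by (G2). A monomial of pinned shares keeps its value, so no variable of $\theta$ is changed.

Both sides of each removed link now equal the corresponding $u$. By (G1) its local variables can be set to satisfy its gadget, and they do not occur in $\theta$. We have obtained a model of $H\wedge\theta$. ∎

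Long clauses are removed by the usual random restriction for XOR substitutions; see [5].

**Proposition 5.** *Suppose $F_{G,w}$ has a run of length $L$ and memory at most $\mu$, where $L\mu\le(4/3)^w$. Then $G$ has a run with the same outputs and memory at most $\mu$.*

*Proof.* Independently for each $z\in Z$, choose one of $z',z''$ uniformly, set it to a uniform bit $c$, and replace the other by the literal $z\oplus c$. A clause mentioning more than $w$ of the pairs $\{z',z''\}$ avoids being satisfied with probability at most $(3/4)^{w+1}$. There are at most $L\mu$ stored clauses, so some outcome satisfies all such clauses. Fix it, and also substitute $\ell$ for every $u_\ell$.

The formula becomes equivalent to $H'(X,Z)$, the result of substituting $\ell$ for $u_\ell$ in $H$. Note that $\exists Z\,H'\equiv G$. Substitution preserves (1) and does not affect the outputs. After deleting unsatisfiable cubes, every member of $D_t$ has the form $\theta=\theta_X\wedge\theta_Z$ with $|\theta_Z|\le w$.

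Delete $\theta$ if $H'\wedge\theta$ is unsatisfiable. Otherwise replace it by the cube $\theta'=\theta_X\wedge\theta_Z^*$, with $\ell$ substituted for $u_\ell$. The empty cube stays empty. By Proposition 4,
$$G\wedge\theta'\equiv\exists Z\,(H'\wedge\theta).$$

Let $x$ be a model of $G\wedge\theta'$ with $\theta\in D_t$. It extends to a model of $H'\wedge\theta$. By (1), this extension satisfies $m_t$ or some $\gamma\in D_{t-1}$. Hence $x$ satisfies $m_t$ or $\gamma'$. So the new cubes satisfy (1) for $G$, and no store has grown. ∎

## 6 Projected Enumeration of Disjoint Cubes

Let $G$ be the design (2) and let $F=F_{G,q}$. To compute $G^+$, a circuit guesses $j$, evaluates all $h_a(j)$, and tests the addressed selectors. This takes $O(qk(kb+q))=O(nk)$ gates. Thus $F$ has $O(nkq^4)=O(n^3)$ clauses.

We first check that blocking works well on $F$. Suppose every model is shrunken to a minimal cube entailing the projection of the current formula, in the sense of entailment studied in [19]. By (D4), the outputs are then exactly the cubes $c_j$, in whatever order the models are found. Unit propagation in the dual formula also suffices.

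**Proposition 6.** *Apply the dual blocking scheme of [15, Section 4] to $F$. Let the solver decide the variables in $X$ first, then the selectors, always negatively, and then the rest. Let shrinking keep the irrelevant literals and drop relevant ones as long as unit propagation in the dual formula yields a conflict. Then the outputs are exactly the $K$ cubes $c_j$.*

*Proof.* Assume inductively that all earlier outputs are design cubes, and let $I$ be the next total model. It contains exactly one $c_j$, which has not been emitted. By (3), it sets all selectors of $c_j$ to true.

There is also a model $I'$ that agrees with $I$ on $X$ and sets only these selectors to true. It satisfies the blocking clauses and all decisions of $I$ on $X\cup U$. The values of the selectors in $I$ follow from these decisions, $F$, and the blocking clauses. Hence $I$ and $I'$ agree on $U$.

It follows that $c_j$ together with the irrelevant literals of $I$ contains a literal of every clause of $F$. By (D4), it also contains a literal of every blocking clause. In the Tseitin encoding of the dual formula, unit propagation therefore falsifies every disjunct. Conversely, any relevant part of $I$ that yields a conflict entails $G$ and so contains $c_j$. Shrinking thus returns $c_j$. ∎

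**Theorem 2 (Lower bound).** *Let $q\ge4$ be a power of two, let $k\ge\log q$ be an integer, and put $n=q^2k$ and $K=2^k$. There is a 6-CNF with $n$ relevant variables and $O(n^3)$ clauses such that*

*(i) its projection is a DSOP with $K$ cubes, so it has a run of length $K$ and memory $K$;*

*(ii) every run with memory at most $\mu<K$, with or without repetitions, has length*
$$L\ \ge\ \frac1K\exp\Bigl(\Bigl(1-\frac\mu K\Bigr)\frac{\sqrt n}{64\,k^{3/2}}\Bigr)\ \ge\ \frac1K\Bigl(\frac K\mu\Bigr)^{\sqrt n/(128\,k^{5/2})}.$$

*Proof.* Take $F$ as above. Then (i) holds. For (ii), the first bound equals $\frac1K\exp(\varepsilon q/(64k))$ with $\varepsilon=1-\mu/K$. If $L\mu>(4/3)^q$, it is immediate. Otherwise Proposition 5 gives a run for $G$, and Proposition 3 applies with $s=8k$.

For the second bound, let $y=\ln(K/\mu)\le k$. Then $\varepsilon=1-e^{-y}\ge y/(1+y)\ge y/(2k)$. ∎

**Example 3 (Two choices of parameters).** For $k=8\log q$ we have $K=n^{4-o(1)}$, which exceeds the size of the formula. Memory $0.99K$ forces $2^{\Omega(\sqrt n/\log^{3/2}n)}$ outputs. Even saving a fraction $n^{-1/4}$ of the clauses forces $2^{n^{1/4-o(1)}}$ outputs.

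For $q=k^3$ we have $K=2^{n^{1/7}}$, and memory $0.99K$ forces $K^{\Omega(\log K)}$ outputs.

*Note:* EnumerateRedundant places no limit on its learned clauses. On these formulae it must either produce the long output or at some moment hold almost $K$ clauses that do not follow from $F$. In the second case it has saved almost nothing by omitting blocking clauses.

## 7 Projected Enumeration of Overlapping Cubes

Once repetitions are accepted, the natural benchmark is a smallest DNF. Measured against it, bounded memory can be nearly as bad as listing all $2^n$ assignments. We use a counting argument in the spirit of [18] and transfer it by Proposition 5.

**Theorem 3 (Overlapping cubes).** *Fix an integer $a\ge1$ and $0<\delta<1$. For infinitely many $n$ there is a 6-CNF of size $n^{O(1)}$ with $n$ relevant variables whose projection has a DNF with $n^{O(1)}$ cubes, while every run with memory at most $n^a$ has length at least $2^{(1-\delta)n}$. The exponents in $n^{O(1)}$ depend on $a$ and $\delta$.*

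*Proof.* Let $c=2(a+2)/\delta$. For large $b$, put $r=\lfloor2^{b/c}/b\rfloor$, $n=rb$, and $\mu=n^a$. Then $n^c\le2^b\le(2n)^c$. Split $X$ into $r$ blocks of $b$ variables.

Call a set of assignments *simple* if it is defined by the conjunction of one cube and at most $\mu$ clauses. There are at most $4^{n(\mu+1)}$ simple sets, and each has $r$ projections onto blocks. Let $h=2n(\mu+1)+n+2$, and choose $W\subseteq\{0,1\}^b$ uniformly.

The probability that $W$ contains one of these projections of size at least $h$ is at most $r\,4^{n(\mu+1)}2^{-h}\le1/4$. So we can fix $W$ with $|W|\ge2^{b-1}$ containing none. For large $b$ we have $2h\le n^{a+2}\le2^{\delta b/2}$. In particular $W\ne\{0,1\}^b$, because the set of all assignments is simple.

Let $G$ state that some block takes a value outside $W$. This is a satisfiable DNF with at most $r2^b=n^{O(1)}$ cubes, and its counter-models form the set $W^r$. Every simple subset of $W^r$ has at most $h^r$ elements.

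Consider a run for $G$ with memory at most $\mu$, and let $\alpha\in W^r$. Let $t$ be the first step at which $\alpha$ satisfies some $\theta\in D_t$. By (R1), $\alpha$ satisfies $\theta\wedge Q_{t-1}\wedge\neg m_t$. This formula defines a simple set, which lies in $W^r$ by (R2). So at most $L\mu$ simple subsets cover $W^r$, and
$$L\mu\ge(2^{b-1}/h)^r\ge2^{(1-\delta/2)n}.$$

Now take $F_{G,3n}$, which has polynomial size. Since $(4/3)^{3n}>2^n$, Proposition 5 shows that its runs obey the same bound on $L\mu$. Dividing by $\mu$ proves the claim for large $n$. ∎

*Note:* In contrast to Example 3, the memory bound here is smaller than the formula.

## 8 Discussion

For CNF inputs, projection is essential for gaps of this size. Ehrenfeucht and Haussler [8] showed that a function of $n$ variables with a CNF and a DNF of total size $N$ has a decision tree of size $2^{O(\log^2N\log n)}$; see also [13]. Traversing this tree gives a run with memory $n+1$. For $Y=\emptyset$, the price of small memory is therefore at most quasi-polynomial.

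Our lower bounds are worst-case statements over encodings. As Example 1 shows, another encoding of the same projection may need almost no memory. The bounds do not apply to solvers that re-encode the input or introduce new variables into the store. Nor do they apply to solvers that discard witnesses of a projected model not yet emitted, for instance by symmetry breaking on $Y$. A method that guarantees both short output and small memory has to use such steps or leave the clausal model in some other way.

Finally, Proposition 6 bounds only the number of cubes. We do not claim that the SAT calls of the blocking enumerator, in particular the last one, are fast.

## 9 Conclusion

Within clause-based enumeration, the memory use of EnumerateIrredundant cannot be reduced in general without lengthening its output. On suitable projected formulae, saving any constant fraction of the blocking clauses turns a polynomial output into one of length $2^{n^{1/2-o(1)}}$, even if repetitions and arbitrary logical consequences are allowed. For disjoint cubes, branching combined with local blocking nearly attains the worst-case trade-off.

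Two questions remain. One is the exact power of $\log K$ in the exponent. The other is whether, without projection, a CNF can require memory superpolynomial in its size for an output polynomial in its smallest DSOP.
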